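\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\uu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\diag}{\mathrm{diag}}

\title{Cross-interactive gap filtering for the backward stable solution of numerically nonsingular multiterm linear matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Global Krylov subspace methods apply to linear matrix equations $\sum_i A_iXC_i=B$ with any number of terms, and their attainable accuracy is usually measured by the norm of the residual gap.
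However, a residual at the rounding level does not imply that the approximation solves a nearby matrix equation.
We propose a scheme that stores the approximation as a product of two matrices and returns to the solver only the part of the gap that the coefficient matrices cannot absorb.
We prove that the remaining gap is a small perturbation of the individual matrices $A_i$, $C_i$, and $B$, as long as the normalized iterates stay sufficiently below $1/\uu$, where $\uu$ is the unit roundoff.
Consequently, $O(\log(1/\uu))$ calls to any solver that reduces residual norms by a factor of four give a factored solution with backward error of order $\uu\log(1/\uu)$, provided that the condition number of the operator is below $1/(\uu\log^2(1/\uu))$.
Both bounds are up to factors polynomial in the dimensions and the number of terms.
The scheme is deterministic, uses only the working precision, and accesses the matrices $A_i$ only through multiplications.
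It extends to coupled equations with transposed unknowns and, with symmetry-preserving perturbations, to multiterm Lyapunov equations.
\end{abstract}

\section{Introduction}

We study the linear matrix equation
\begin{align}
\cA(X):=\sum_{i=1}^p \omega_iA_iXC_i=B, \label{eq}
\end{align}
where $A_i\in\mathbb{R}^{n\times n}$, $C_i\in\mathbb{R}^{s\times s}$, $B\in\mathbb{R}^{n\times s}$, and $s\le n$.
The scalars $\omega_i$ serve only to normalize the matrices.
Linear systems with multiple right-hand sides and the Sylvester, Lyapunov, and Stein equations have $p\le 2$.
Equations with $p\ge3$ arise in stochastic Galerkin discretizations and bilinear control.
They generally admit no reduction to triangular form and are solved iteratively \cite{Palitta,Simoncini}.
Global Krylov subspace methods \cite{Jbilou} treat $X$ as one long vector, and those of Lanczos type use the recursion formulas
\begin{align}
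X_{k+1}=X_k+D_k,\quad R_{k+1}=R_k-\cA(D_k), \label{rec}
\end{align}
where the update $D_k$ depends on the solver.
In finite precision arithmetic, their accuracy is limited by the residual gap $G_{R_k}:=(B-\cA(X_k))-R_k$.

The norm of the gap is well understood \cite{Greenbaum}.
It can be reduced by reliable updating \cite{Sleijpen}, residual replacement \cite{Vorst}, or cross-interactive residual smoothing (CIRS) \cite{AKI}.
Aihara, Imakura, and Morikuni \cite{AIM,AIM2} extended CIRS to global and block solvers and bounded the gap for the Sylvester equation.
They also observed that the rounding errors in a product of $A$ with several columns cannot be attributed to a single small perturbation of $A$ \cite[section~2]{AIM}.
This observation leads to our question.
For one linear system, a gap at the rounding level is a backward error.
Can the gap be made a backward error for a matrix equation as well?

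We define the backward error $\eta(X)$ as the least $\varepsilon$ such that
\begin{align}
\sum_{i=1}^p\omega_i(A_i+\Delta A_i)X(C_i+\Delta C_i)=B+\Delta B,\quad \|\Delta A_i\|,\ \|\Delta C_i\|,\ \|\Delta B\|\le\varepsilon. \label{berr}
\end{align}
Higham \cite{Higham93} showed for the Sylvester equation that the backward error can exceed the relative residual by an arbitrary factor when $X$ is ill conditioned.
He also showed that the true condition number can be much smaller than that of the operator $\cA$.
K{\aa}gstr\"om \cite{Kagstrom} extended the analysis to generalized Sylvester equations.
Ghavimi and Laub \cite{Ghavimi} extended it to Riccati equations and used optimal perturbations in a refinement procedure.
The guarantees for algorithms have nevertheless remained residual bounds.
For example, the refinement results for linear systems in \cite{Epperly} concern unstructured perturbations of the operator, and the mixed-precision Sylvester solvers in \cite{DFHL} are shown to have small residuals, with no conclusion on the backward error.
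Fasi and Hashemi \cite{Fasi} study when $X$ is well conditioned, in which case the difficulty disappears.
We know of no published working-precision method with a backward error guarantee for general $p$.

In this study, we construct such a method, which we call {\it cross-interactive gap filtering (CIGF)}.
As in CIRS, an auxiliary process receives the updates of a primary method and returns a residual to it.
CIGF controls the shape of the gap rather than its norm.
Theorem~\ref{thm:gap} shows that the gap is a perturbation of the form \eqref{berr} for arbitrary updates, as long as the iterates stay sufficiently below $1/\uu$.
Theorem~\ref{thm:main} deduces backward stability for any number of terms and any conditioning of $X$.
It assumes that the primary method can reduce a residual norm by a fixed factor, and that $\cA$ is numerically nonsingular in the sense of \eqref{nonsing}.
The solution is returned as a product of two matrices.
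After the product is evaluated, its forward error is still governed by the true condition number.

The paper proceeds as follows.
Section~\ref{sec2} shows why a bound on the norm of the gap is insufficient.
Section~\ref{sec3} presents CIGF, and section~\ref{sec4} contains its rounding error analysis.
Section~\ref{sec5} derives backward stable algorithms.
Section~\ref{sec6} treats coupled and Lyapunov-type equations, and section~\ref{sec7} concludes the paper.

We write $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle_F$ for its inner product, and $\|\cdot\|_2$ for the spectral norm.
The $j$th column of $W$ is $\bm w_j$, and a semicolon stacks matrices vertically.
We take $X_0=O$ and assume
\begin{align*}
\|A_i\|_2\le1,\quad \|C_i\|_2\le1,\quad \sum_{i=1}^p|\omega_i|\le1,\quad \|B\|\le1.
\end{align*}
Scaling by powers of two brings each of these quantities close to one.
The perturbations in \eqref{berr} are then relative, and the induced norm $\kappa:=\|\cA^{-1}\|\ge1$ serves as the condition number of the operator.

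\section{Influence of rounding errors on matrix equations}\label{sec2}

We use the standard model of floating point arithmetic \cite[section~2.2]{Higham02}, with unit roundoff $\uu$, conventional matrix multiplication, and no overflow or underflow.
The symbol $\cO(x)$ denotes a quantity whose norm is at most $x$ times a polynomial in $n$, $s$, and $p$.
This polynomial never depends on the data, on $\uu$, or on the iteration number.
No higher-order terms are neglected.
We use the following standard properties \cite{Golub,Higham02}.
\begin{itemize}
\item Products satisfy $\fl(A_i\bm w)=A_i\bm w+\cO(\uu)\|\bm w\|$, with unrelated errors for different columns.
\item If $[U,\Sigma,V]=\mathbf{svd}(M)$ is a computed thin singular value decomposition, then $M=\bar U\Sigma\bar V^\top+\cO(\uu)\|M\|$ for exactly column-orthonormal $\bar U=U+\cO(\uu)$ and $\bar V=V+\cO(\uu)$. The same holds for the symmetric eigendecomposition.
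\item The computed Householder Q-factor $\mathbf{qf}(M)$ of a square matrix is within $\cO(\uu)$ of an orthogonal matrix. We choose the R-factor to have a positive diagonal, so that $\mathbf{qf}(M)=M+\cO(\uu)$ when $M^\top M=I+\cO(\uu)$.
\end{itemize}

Let $X^*:=\cA^{-1}(B)\ne O$.
Following \cite{Higham93}, the condition number of the equation is
\begin{align*}
\Psi:=\frac{1}{\|X^*\|}\max_{\|E_i\|,\|F_i\|,\|H\|\le1}\Big\|\cA^{-1}\Big(H-\sum_{i=1}^p\omega_i(E_iX^*C_i+A_iX^*F_i)\Big)\Big\|.
\end{align*}
A stable method should have a relative error of order $\uu\Psi$.
The next example, a rotated form of the Jordan block example in \cite{Higham93}, shows that the standard model gives no such bound for \eqref{rec}, even with CIRS.
We omit the normalization, which changes only absolute constants.

\begin{proposition}\label{prop:ex}
Let $\uu^{1/3}\le\delta\le1/2$, and consider $AX-XC=B$ with
\begin{align*}
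C=\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\quad A=\delta I+C,\quad B=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\end{align*}
Then, $\kappa=O(\delta^{-3})$ and $\Psi=O(\delta^{-2})$.
Suppose that the product $a_{11}d_{11}$ has relative error $-\uu$ in every evaluation of $AD-DC$, and that all other operations are exact.
If a solver based on \eqref{rec}, with or without CIRS, residual replacement, or restarts, achieves $R_k\to O$, then
\begin{align*}
\lim_{k\to\infty}\|X_k-X^*\|/\|X^*\|\ge\uu\delta^{-3}/4.
\end{align*}
\end{proposition}
\begin{proof}
Because $C^2=O$, we have
\begin{align}
\cA^{-1}(M)=\delta^{-1}M-\delta^{-2}(CM-MC)-2\delta^{-3}CMC. \label{inv}
\end{align}
Hence, $\kappa=O(\delta^{-3})$, $X^*=-2\delta^{-3}C+O(\delta^{-2})$, and $x^*_{11}=\delta^{-1}-2\delta^{-3}$.
The argument of $\cA^{-1}$ in the definition of $\Psi$ has the form $\delta^{-3}(EC+CF)+O(\delta^{-2})$ with bounded $E$ and $F$.
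The last term of \eqref{inv} vanishes on $EC+CF$.
Thus, the image is $O(\delta^{-5})$, and $\Psi=O(\delta^{-2})$.

The computation is an exact execution for the linear operator $\tilde{\cA}(D):=\cA(D-\uu a_{11}d_{11}X^*)$, so that $R_k=B-\tilde{\cA}(X_k)$.
Put $\xi:=-\uu a_{11}x^*_{11}\in[\uu\delta^{-3},3]$.
As $1+\xi\neq0$, the operator $\tilde{\cA}$ is nonsingular, and $X_k\to\tilde{\cA}^{-1}(B)=X^*/(1+\xi)$.
The relative error tends to $\xi/(1+\xi)\ge\xi/4$.
\end{proof}

For $\delta=\uu^{1/4}$, the operator is numerically nonsingular and the data determine $X^*$ to relative accuracy $O(\uu^{1/2})$, whereas the solver attains only the order $\uu^{1/4}$.

\section{Gap filtering for global methods}\label{sec3}

This section derives the scheme in exact arithmetic.

\subsection{Weighted norm of the residual gap}

Define
\begin{align*}
\cY(X):=[\omega_1A_1X,\dots,\omega_pA_pX],\quad \cZ(X):=[\omega_1XC_1;\dots;\omega_pXC_p].
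\end{align*}
Both are linear in $X$ and have norm at most $\|X\|$.
For $E=[E_1,\dots,E_p]$ and $F=[F_1;\dots;F_p]$, the first-order effect of perturbing the coefficients is
\begin{align*}
\sum_{i=1}^p\omega_i(E_iXC_i+A_iXF_i)=E\cZ(X)+\cY(X)F.
\end{align*}
For matrices $Y$ and $Z$ of these sizes and $\tau\ge0$, we introduce the norm
\begin{align*}
\|M\|_{Y,Z,\tau}:=\min\big\{(\|E\|^2+\|F\|^2+\|H\|^2+\|J\|^2)^{1/2}\ \big|\ M=EZ+YF+H+\tau J\big\},
\end{align*}
and abbreviate $\|M\|_X:=\|M\|_{\cY(X),\cZ(X),0}$.
The latter is the multiterm form of the quantity that Higham \cite{Higham93} used to evaluate the backward error.
The additional term $\tau J$ is the part of the gap that we return to the solver.

\begin{lemma}\label{lem:norm}
Let $\Lambda$ be the solution of
\begin{align}
YY^\top\Lambda+\Lambda Z^\top Z+(1+\tau^2)\Lambda=M. \label{filter}
\end{align}
The minimum above is attained at $(E,F,H,J)=(\Lambda Z^\top,Y^\top\Lambda,\Lambda,\tau\Lambda)$, and the following hold.
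\begin{enumerate}
\item[(a)] $(1+\tau^2+\|Y\|_2^2+\|Z\|_2^2)^{-1/2}\|M\|\le\|M\|_{Y,Z,\tau}\le(1+\tau^2)^{-1/2}\|M\|$.
\item[(b)] The matrix $\bar S:=\tau^2\Lambda$ satisfies $\|\bar S\|\le\min\{\|M\|,\tau\|M\|_{Y,Z,\tau}\}$ and $\|M-\bar S\|_{Y,Z,0}\le\|M\|_{Y,Z,\tau}$.
\item[(c)] If $\|Y-Y'\|_2,\|Z-Z'\|_2\le\zeta$, then $\|M\|_{Y',Z',\tau}\le\big(1+\sqrt2\,\zeta(1+\tau^2)^{-1/2}\big)\|M\|_{Y,Z,\tau}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal M(E,F,H,J):=EZ+YF+H+\tau J$.
Equation \eqref{filter} reads $\mathcal M\mathcal M^\top\Lambda=M$, so the minimum norm solution is $\mathcal M^\top\Lambda$.
The eigenvalues of $\mathcal M\mathcal M^\top$ lie between $1+\tau^2$ and $1+\tau^2+\|Y\|_2^2+\|Z\|_2^2$.
This gives (a) and $\|\bar S\|\le\|M\|$.
The rest of (b) follows from $\bar S=\tau J$.
For (c), write
\begin{align*}
M=(EZ'+Y'F+H+\tau J)+\big(E(Z-Z')+(Y-Y')F\big).
\end{align*}
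The second term has Frobenius norm at most $\sqrt2\,\zeta\|M\|_{Y,Z,\tau}$, and we apply (a) to it.
\end{proof}

\subsection{Cross-interactive filtering scheme}

Rounding the entries of $X$ can already destroy a small backward error.
We therefore store $X=WV^\top$, where $V$ is orthogonal and $W$ has orthogonal columns.
After each update, we restore this form, evaluate the gap, and add the filtered part $\bar S$ of Lemma~\ref{lem:norm} to the residual.
Equation \eqref{filter} is diagonal in the left singular vectors of $Y$ and the right singular vectors of $Z$.
In these bases, each entry of the new residual is a convex combination of the recursive and explicit residuals.
The weight of the explicit residual is $\tau^2/(1+\tau^2+y_a^2+z_b^2)$, where $y_a$ and $z_b$ are the singular values.

\begin{algorithm}[t]
\caption{CIGF for global methods}\label{alg}
\begin{algorithmic}[1]
\STATE Set $W:=O$, $V:=I_s$, and $R:=B$.
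\FOR{$k=0,1,2,\dots$}
\STATE Receive an update $D$ from the primary method.
\STATE $\tilde R=R-\cA(D),\quad \tau=8(k+1)(\|R\|+\|D\|)$
\STATE $\tilde W=W+DV,\quad [\,\cdot\,,\,\cdot\,,\tilde V]=\mathbf{svd}(\tilde W)$
\STATE $W_+=\tilde W\tilde V$ (by explicit multiplication), $\quad V_+=\mathbf{qf}(V\tilde V)$
\STATE $Y_i=\omega_i(A_iW_+),\quad T_i=V_+^\top C_i,\quad Z_i=\omega_i(W_+T_i)\quad(i=1,\dots,p)$
\STATE $[P,\diag(y_a),\,\cdot\,]=\mathbf{svd}([Y_1,\dots,Y_p]),\quad [\,\cdot\,,\diag(z_b),Q]=\mathbf{svd}([Z_1;\dots;Z_p])$
\STATE $\tilde G=(B-\tilde R)Q-\sum_{i}Y_i(T_iQ)$
\STATE $h_b=1+\tau^2+z_b^2,\quad \bm s_b=\dfrac{\tau^2}{h_b}\Big(\tilde{\bm g}_b-P\,\diag\Big(\dfrac{y_a^2}{h_b+y_a^2}\Big)(P^\top\tilde{\bm g}_b)\Big)\quad(b=1,\dots,s)$
\STATE $R_+=\tilde R+[\bm s_1,\dots,\bm s_s]Q^\top$
\STATE Set $(W,V,R):=(W_+,V_+,R_+)$ and return $R$ to the primary method.
\ENDFOR
\end{algorithmic}
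\end{algorithm}

Algorithm~\ref{alg} displays the scheme.
We write $R_k$ and $D_k$ for $R$ and $D$ in step $k$, and $X_k$ for the exact product $WV^\top$ of the matrices stored at the beginning of that step.
In exact arithmetic, $\tilde G=O$ by induction, and the scheme reduces to \eqref{rec}.
A step requires two multiplications of each $A_i$ by an $n\times s$ matrix and $O(np^2s^2)$ further operations.
As in groupwise updating \cite{Sleijpen}, $D_k$ may collect many iterations of the primary method.

\section{Advantage of CIGF}\label{sec4}

We now turn to finite precision arithmetic.
The first lemma is a version of the principle behind the accuracy of one-sided Jacobi methods \cite{Demmel}: columnwise errors in a matrix with nearly orthogonal columns are multiplicative perturbations.

\begin{lemma}\label{lem:col}
Let $W$ have $s$ columns and satisfy $\|W-U\Sigma\|_2\le\nu$, where $U$ is column-orthonormal and $\Sigma$ is diagonal.
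\begin{enumerate}
\item[(a)] For every $\bm v\in\mathbb{R}^s$, we have $\sum_j\|\bm w_j\||v_j|\le\sqrt s\,(\|W\bm v\|+2\nu\|\bm v\|)$.
\item[(b)] If $M$ has $s$ columns and $\|\bm m_j\|\le\varepsilon(\|\bm w_j\|+\beta)$ for all $j$, then $M=EW+H$ with $\|E\|\le\sqrt s\,\varepsilon$ and $\|H\|\le\sqrt s\,\varepsilon(\beta+2\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $\Sigma=\diag(\sigma_j)$ nonnegative, so that $\|\bm w_j\|\le\sigma_j+\nu$.
Part (a) follows from the Cauchy--Schwarz inequality and $\|\Sigma\bm v\|\le\|W\bm v\|+\nu\|\bm v\|$.
For (b), split $\bm m_j=\sigma_j\bm f_j+\bm h'_j$ with $\|\bm f_j\|\le\varepsilon$ and $\|\bm h_j'\|\le\varepsilon(\beta+\nu)$.
Then, set $E:=[\bm f_1,\dots,\bm f_s]U^\top$ and $H:=[\bm h'_1,\dots,\bm h'_s]+E(U\Sigma-W)$.
\end{proof}

Consider one step of Algorithm~\ref{alg}.
All its variables now denote computed quantities, and we put
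\begin{align*}
X:=WV^\top,\quad X_+:=W_+V_+^\top,\quad d:=\|R\|+\|D\|,\quad \mu:=1+\|X\|+d.
\end{align*}
In the next two lemmas, we assume that $\uu\mu\le1$ and that $1/\uu$ exceeds a sufficiently large polynomial in $n$, $s$, and $p$.
Thus, $\cO(\uu)\mu=\cO(1)$ and $\cO(\uu^2)\mu=\cO(\uu)$.

Regardless of the earlier steps, lines~5 and 6 give a matrix $V_+$ within $\cO(\uu)$ of an orthogonal matrix $\bar V_+$.
They also give $W_+=\bar U\Sigma+\cO(\uu)\|W_+\|$ with $\bar U$ column-orthonormal and $\Sigma$ diagonal.
The same holds for $V$ and $W$.
Hence, Lemma~\ref{lem:col} applies to both $W$ and $W_+$ with $\nu=\cO(1)$.
Moreover, normwise estimates give
\begin{align}
X_+=X+D+\cO(\uu)(\|X\|+\|D\|),\quad \tilde R=R-\cA(D)+\cO(\uu)d. \label{crude}
\end{align}

\begin{lemma}\label{lem:upd}
We have $X_+=X+D+E'X_++X_+F'+H'$, where $E',F'=\cO(\uu)$ and $H'=\cO(\uu)(1+\|D\|)$.
\end{lemma}
\begin{proof}
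Write $W_+=(W+DV)\tilde V+M$.
The componentwise bounds for lines~5 and 6, followed by Lemma~\ref{lem:col}(a) for $W$, give
\begin{align*}
\|\bm m_b\|=\cO(\uu)\Big(\sum_j\|\bm w_j\||\tilde v_{jb}|+\|D\|\Big)=\cO(\uu)\big(\|W\tilde{\bm v}_b\|+1+\|D\|\big).
\end{align*}
In particular, $M=\cO(\uu)\mu=\cO(1)$, so $W\tilde{\bm v}_b$ differs from the $b$th column of $W_+$ by $\cO(1+\|D\|)$.
Lemma~\ref{lem:col}(b) for $W_+$ now yields $M=E'W_++\cO(\uu)(1+\|D\|)$ with $E'=\cO(\uu)$.

Because $V_+=V\tilde V+\cO(\uu)$, we can write $\tilde V^{-1}V^\top=V_+^\top(I-F')$ with $F'=\cO(\uu)$.
Multiplying the expression for $W_+$ by this matrix, we obtain
\begin{align*}
X_+(I-F')=X+DVV^\top+E'X_+(I-F')+\cO(\uu)(1+\|D\|).
\end{align*}
The assertion follows from $VV^\top=I+\cO(\uu)$ and $E'X_+F'=\cO(\uu^2)\mu=\cO(\uu)$.
\end{proof}

\begin{lemma}\label{lem:eval}
Let $\bar Q=Q+\cO(\uu)$ be the orthogonal matrix associated with line~8.
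Then,
\begin{align}
\tilde G\bar Q^\top=B-\cA(X_+)-\tilde R+E\cZ(X_+)+\cY(X_+)F+H, \label{eval}
\end{align}
where $E,F=\cO(\uu)$ and $\|H\|\le c'\uu(1+\|\tilde R\|)$ for a polynomial $c'=c'(n,s,p)$.
\end{lemma}
\begin{proof}
The $j$th column of $Y_i$ has an error of $\cO(\uu)|\omega_i|\|\bm w_{+,j}\|$.
Lemma~\ref{lem:col}(b) and a normwise estimate for $\tilde T_i:=\fl(T_iQ)$ give
\begin{align*}
Y_i=\omega_i\big((A_i+E_i)W_++H_i\big),\quad \tilde T_i=V_+^\top(C_i+F_i)\bar Q,\quad E_i,F_i,H_i=\cO(\uu).
\end{align*}
Since $E_iX_+F_i=\cO(\uu)$, it follows that
\begin{align}
\sum_iY_i\tilde T_i\bar Q^\top=\cA(X_+)+\sum_i\omega_i(E_iX_+C_i+A_iX_+F_i)+\cO(\uu). \label{prod}
\end{align}

The remaining error in line~9 is $M:=\tilde G-(B-\tilde R)\bar Q+\sum_iY_i\tilde T_i$.
We use Lemma~\ref{lem:col}(a) for $W_+$ and the relation $W_+\tilde T_i=X_+C_i\bar Q+\cO(1)$ to obtain
\begin{align*}
\|\bm m_b\|&=\cO(\uu)\Big(1+\|\tilde R\|+\sum_i|\omega_i|\sum_j\|\bm w_{+,j}\||(\tilde T_i)_{jb}|\Big)\\
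&=\cO(\uu)\Big(1+\|\tilde R\|+\sum_i|\omega_i|\|X_+C_i\bar{\bm q}_b\|\Big)
=\cO(\uu)\big(1+\|\tilde R\|+\|\cZ(X_+)\bar{\bm q}_b\|\big).
\end{align*}
The matrix $[Z_1;\dots;Z_p]$ decomposed in line~8 equals $\cZ(X_+)+\cO(\uu)\mu$.
Hence, $\cZ(X_+)\bar Q$ satisfies the hypothesis of Lemma~\ref{lem:col} with $\nu=\cO(1)$.
Part (b) gives $M=E''\cZ(X_+)\bar Q+\cO(\uu)(1+\|\tilde R\|)$ with $E''=\cO(\uu)$.
Combining this with \eqref{prod} proves \eqref{eval}.
\end{proof}

The next theorem assumes nothing about the choice of the updates or the conditioning of $\cA$, apart from a bound on the size of the iterates.

\begin{theorem}\label{thm:gap}
There is a polynomial $c=c(n,s,p)$ with the following property.
Let $X_j$ and $R_j$ be generated by Algorithm~\ref{alg} in finite precision arithmetic, and suppose that
\begin{align}
c(j+1)\uu\,(1+\|X_j\|+\|R_j\|+\|D_j\|)\le1,\quad j=0,1,\dots,k. \label{size}
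\end{align}
Then,
\begin{align}
\sum_{i=1}^p\omega_i(A_i+\Delta A_i)X_{k+1}(C_i+\Delta C_i)=B+\Delta B-R_{k+1}, \label{structured}
\end{align}
where $\|\Delta A_i\|,\|\Delta C_i\|\le c(k+1)\uu$ and $\|\Delta B\|\le c(k+1)\uu+c\uu\|R_{k+1}\|$.
Moreover, the local errors in \eqref{rec} satisfy
\begin{align}
\|X_{k+1}-(X_k+D_k)\|&\le c\uu(\|X_k\|+\|D_k\|), \label{locX}\\
\|R_{k+1}-(R_k-\cA(D_k))\|&\le c(k+1)^2\uu(\|R_k\|+\|D_k\|). \label{locR}
\end{align}
\end{theorem}
\begin{proof}
Put $c_0:=2c'+1$.
We show by induction that
\begin{align}
G_{R_k}=\Gamma_k+\Theta_k,\quad \|\Gamma_k\|_{X_k}\le g_k:=2c_1k\uu,\quad \|\Theta_k\|\le c_0\uu\|R_k\|, \label{ind}
\end{align}
where the polynomial $c_1$ is determined below and $c\ge4c_1$ is chosen last.
The constants implied in the induction step depend on neither $c_1$ nor $c$.
For $k=0$, the gap is zero.
Assume \eqref{ind} and use the notation for one step.
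Lemma~\ref{lem:norm}(a) and \eqref{size} give $\|\Gamma_k\|\le\sqrt2\,g_k\mu\le1$.

We first examine the input $M:=\tilde G\bar Q^\top$ of the filter.
By \eqref{crude},
\begin{align*}
B-\cA(X_+)-\tilde R=G_{R_k}-\cA(X_+-X-D)+\cO(\uu)d.
\end{align*}
We insert Lemmas~\ref{lem:upd} and \ref{lem:eval} and note that
$\cA(E'X_++X_+F')=\sum_i\omega_i\big((A_iE')X_+C_i+A_iX_+(F'C_i)\big)$.
This yields
\begin{align}
M=\Gamma_k+\check E\cZ(X_+)+\cY(X_+)\check F+\cO(\uu)(1+d),\quad \check E,\check F=\cO(\uu). \label{input}
\end{align}
In particular, $M=\cO(1)$.

Next, we identify the filter that is actually applied.
In each decomposition in line~8, replace the singular vectors by their exactly orthonormal counterparts and multiply the three factors.
Let $\hat Z$ be the second product, and let $\hat Y$ be the first product multiplied by $I_p\otimes\bar V_+^\top$ on the right.
Then, $\hat Y\hat Y^\top=\bar P\diag(y_a^2)\bar P^\top$ and $\hat Z^\top\hat Z=\bar Q\diag(z_b^2)\bar Q^\top$.
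By \eqref{crude}, there is $\zeta=\cO(\uu)\mu$ such that
\begin{align*}
\|\hat Y-\cY(X_+)\|_2,\ \|\hat Z-\cZ(X_+)\|_2\le\zeta,\qquad
\|\hat Y-\cY(X)\|_2,\ \|\hat Z-\cZ(X)\|_2\le\|D\|+\zeta.
\end{align*}
For sufficiently large $c$, condition \eqref{size} ensures that $\zeta\le1/(16(k+1))$ and that the computed $\tau$ satisfies $7(k+1)d\le\tau\le9(k+1)d$.

Let $\bar S$ be the matrix in Lemma~\ref{lem:norm}(b) for $M$, $\hat Y$, $\hat Z$, and $\tau$.
By \eqref{filter}, the $b$th column of $\bar S\bar Q$ is $\tau^2((1+\tau^2+z_b^2)I+\hat Y\hat Y^\top)^{-1}\tilde{\bm g}_b$.
This is the formula in line~10 with $\bar P$ in place of $P$.
The scalars in that line have relative errors $\cO(\uu)$, and the diagonal entries are at most one.
Therefore, the computed correction $\hat S:=\fl([\bm s_1,\dots,\bm s_s]Q^\top)$ satisfies
\begin{align}
\hat S-\bar S=\cO(\uu)\frac{\tau^2}{1+\tau^2}\|M\|=\cO(\uu)\min\{1,\tau\},\qquad \hat S=\cO(1). \label{Shat}
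\end{align}

We now bound the weighted norms.
Replacing $\cY(X_+)$ and $\cZ(X_+)$ in \eqref{input} by $\hat Y$ and $\hat Z$ causes a change of $\cO(\uu)$.
As $\tau\ge d$, Lemma~\ref{lem:norm}(a) gives $\|M-\Gamma_k\|_{\hat Y,\hat Z,\tau}=\cO(\uu)$.
The weighted norm is nonincreasing in $\tau$, so Lemma~\ref{lem:norm}(c) yields
\begin{align}
\|M\|_{\hat Y,\hat Z,\tau}\le\Big(1+\frac{\sqrt2(\|D\|+\zeta)}{\sqrt{1+\tau^2}}\Big)g_k+\cO(\uu)\le\Big(1+\frac{0.3}{k+1}\Big)g_k+\cO(\uu). \label{Mnorm}
\end{align}
Parts (b) and (c) of the same lemma then give
\begin{align}
\|M-\bar S\|_{X_+}\le(1+\sqrt2\,\zeta)\|M\|_{\hat Y,\hat Z,\tau}\le\Big(1+\frac{1}{2(k+1)}\Big)g_k+\cO(\uu). \label{after}
\end{align}

With $E$, $F$, and $H$ from \eqref{eval}, the new gap is
\begin{align*}
G_{R_{k+1}}=(M-\bar S)-E\cZ(X_+)-\cY(X_+)F+\big[(\bar S-\hat S)+(\tilde R+\hat S-R_+)-H\big].
\end{align*}
We have $\|\tilde R+\hat S-R_+\|\le\uu\|R_+\|$, and hence $\|\tilde R\|\le2\|R_+\|+\cO(1)$.
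Thus, the bracket has norm at most $c_0\uu\|R_+\|+\cO(\uu)$.
Split it into two scalar multiples of itself that obey these two bounds, call the first $\Theta_{k+1}$, and put $\Gamma_{k+1}:=G_{R_{k+1}}-\Theta_{k+1}$.
By \eqref{after}, there is a polynomial, which we take as $c_1$, such that
\begin{align*}
\|\Gamma_{k+1}\|_{X_+}\le\Big(1+\frac{1}{2(k+1)}\Big)g_k+c_1\uu\le g_{k+1}.
\end{align*}
This completes the induction.

To obtain \eqref{structured}, take the minimizing decomposition
\begin{align*}
\Gamma_{k+1}=\sum_i\omega_i(\Delta A_iX_+C_i+A_iX_+\Delta C_i)+H_0,
\end{align*}
in which $\Delta A_i$, $\Delta C_i$, and $H_0$ have norm at most $g_{k+1}$, and set
\begin{align*}
\Delta B:=\sum_i\omega_i\Delta A_iX_+\Delta C_i-H_0-\Theta_{k+1}.
\end{align*}
Since $g_{k+1}\|X_+\|\le2g_{k+1}\mu\le1$, we have $\|\Delta B\|\le2g_{k+1}+c_0\uu\|R_+\|$.
The bound \eqref{locX} is contained in \eqref{crude}.
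Finally, with $c_1$ fixed, Lemma~\ref{lem:norm}(b), \eqref{Shat}, and \eqref{Mnorm} give $\hat S=\cO((k+1)\uu)\tau=\cO((k+1)^2\uu)d$.
Together with \eqref{crude} and the rounding error of the addition in line~11, this proves \eqref{locR} for sufficiently large $c$.
\end{proof}

It is essential that \eqref{locR} does not contain $\|X_k\|$.
Replacing the residual by its explicitly computed value perturbs the recursion by $\cO(\uu)\|X_k\|$ at every step, whereas omitting the replacement leaves the unstructured errors in the gap.
The filter removes those errors with a perturbation that decreases along with the residual and the update.

\section{Specific backward stable algorithms}\label{sec5}

We now obtain $D_k$ by applying a solver to $\cA(D)=R_k$, and require only that
\begin{align}
\|R_k-\cA(D_k)\|\le\theta\|R_k\|. \label{solver}
\end{align}
The following is our main result.

\begin{theorem}\label{thm:main}
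Let $\cA$ be nonsingular, and let $c$ be as in Theorem~\ref{thm:gap}.
Perform $L\ge1$ steps of Algorithm~\ref{alg} in finite precision arithmetic with updates satisfying \eqref{solver}.
If $\rho:=\theta+3cL^2\uu\kappa\le1/2$, then $\|R_k\|\le\rho^k$ for $k\le L$, and
\begin{align*}
\eta(X_L)\le cL\uu+2\rho^L.
\end{align*}
In particular, if $\theta\le1/4$, $L=\lceil\log_2(1/\uu)\rceil$, and
\begin{align}
12cL^2\uu\kappa\le1, \label{nonsing}
\end{align}
then $\eta(X_L)\le(cL+2)\uu$.
\end{theorem}
\begin{proof}
The assumption on $\rho$ implies $cL\uu\le cL\uu\kappa\le1/6$.
Let $k<L$, and suppose that $\|R_j\|\le\rho^j$ for $j\le k$ and that \eqref{size} holds for $j<k$.
By \eqref{solver}, we have $\|D_j\|\le\frac32\kappa\|R_j\|$.
Hence, \eqref{locX} gives
\begin{align*}
\|X_k\|+\|D_k\|\le(1+c\uu)^k\sum_{j=0}^k\|D_j\|\le3e^{1/6}\kappa\le4\kappa.
\end{align*}
Therefore, $1+\|X_k\|+\|R_k\|+\|D_k\|\le6\kappa$, and \eqref{size} also holds for $j=k$.
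By \eqref{locR},
\begin{align*}
\|R_{k+1}\|\le\big(\theta+cL^2\uu(1+\tfrac32\kappa)\big)\|R_k\|\le\rho^{k+1},
\end{align*}
which completes the induction.
The bound on $\eta(X_L)$ follows from \eqref{structured} by including $-R_L$ in $\Delta B$.
\end{proof}

The logarithmic factors disappear when the solver is accurate and $\kappa$ is not close to $1/\uu$.
For example, if $\theta+27c\uu\kappa\le\uu^{1/3}$, then three steps give $\eta(X_3)\le(3c+2)\uu$.

Condition \eqref{solver} can always be met in the range \eqref{nonsing}, after enlarging $c$ if necessary.
Indeed, any solver with $\|R-\cA(D)\|=\cO(\uu)(\|R\|+\|D\|)$ has $\theta=\cO(\uu)\kappa$ in this range.
Examples are Householder QR applied to the Kronecker form of \eqref{eq} and, for the Sylvester equation, the Bartels--Stewart method \cite[chapters~16 and 19]{Higham02}.
For large problems, the smoothed global solvers of \cite{AIM} are natural choices, because CIRS prevents large intermediate residuals from spoiling \eqref{solver}.
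Their convergence remains an assumption, which can be monitored through $\tilde R$ in line~4.

Identity factors, such as those in $AX-XC+\sum_iA_iXC_i$ or $X-AXC$, should not be perturbed.
The next corollary restores them and bounds the forward error.

\begin{corollary}\label{cor:fwd}
Let $X_L$ be as in Theorem~\ref{thm:main}, with $\eta(X_L)\le\varepsilon\le1/10$.
\begin{enumerate}
\item[(a)] Select at most one left factor and at most one right factor that are identity matrices. Then, \eqref{berr} holds for $X_L$ with these factors unperturbed and with $4\varepsilon$ in place of $\varepsilon$.
\item[(b)] If $\varepsilon\kappa\le1/6$, then the evaluated product of the final factors satisfies
\begin{align*}
\|\fl(WV^\top)-X^*\|/\|X^*\|\le(2\Psi+1)\varepsilon+\cO(\uu).
\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), multiply \eqref{berr} from the left and right by the inverses of the selected perturbed factors.
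The new perturbations of the coefficients are bounded by $2\varepsilon/(1-\varepsilon)$, and that of $B$ by $(3\varepsilon+\varepsilon^2)/(1-\varepsilon)^2\le4\varepsilon$.

For (b), let $\cA'$ be the perturbed operator in \eqref{berr}, so that $\|\cA'-\cA\|\le3\varepsilon$.
From
\begin{align*}
\cA(X_L-X^*)=\Delta B-(\cA'-\cA)(X^*)-(\cA'-\cA)(X_L-X^*),
\end{align*}
we obtain $\|X_L-X^*\|\le(\varepsilon\Psi+\varepsilon^2\kappa)\|X^*\|+\frac12\|X_L-X^*\|$.
Thus, $\|X_L-X^*\|\le(2\Psi+1)\varepsilon\|X^*\|$.
Evaluating the product adds $\cO(\uu)\|X_L\|$.
To bound this term, note from $\|D_j\|\le\frac32\kappa\|R_j\|$ and \eqref{locR} that the proof of Theorem~\ref{thm:main} also gives $\|R_j\|\le\rho^j\|B\|$, and that the identity above gives $\|X_L-X^*\|\le2\kappa\varepsilon+6\kappa\varepsilon\|X^*\|\le\frac13+\|X^*\|$.
With the scaling $\|B\|\ge1/2$ of section~1, which we assume in part (b), we have $\|X^*\|\ge1/2$ and hence $\|X_L\|\le3\|X^*\|$.
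\end{proof}

For the equation in Proposition~\ref{prop:ex} with $\delta=\uu^{1/4}$, a bounded number of steps with an accurate solver thus reduces the error from the order $\uu^{1/4}$ to $O(\uu^{1/2})$.

The assumption on $\kappa$ can be removed for a class that includes the positive semidefinite equations $A_1X+\sum_{i\ge2}A_iXC_i=B$ of stochastic Galerkin methods.

\begin{corollary}\label{cor:acc}
Suppose that $\langle\cA(X),X\rangle_F\ge0$ for all $X$ and that $C_1=I$; the operator may be singular.
Let $L=\lceil\log_2(1/\uu)\rceil$, and assume that $\sigma:=24cL^2\uu\le\omega_1$.
Apply Algorithm~\ref{alg} to $\cA_\sigma(X):=(\cA(X)+\sigma X)/2$, with a solver that satisfies \eqref{solver} for $\cA_\sigma$ with $\theta\le1/4$.
Then, for the original equation, $\eta(X_L/2)=\cO(L^2\uu)/\omega_1$.
\end{corollary}
\begin{proof}
The operator $\cA_\sigma$ has the form \eqref{eq}, with first left factor $(A_1+\sigma I/\omega_1)/2$ and with $\omega_2,\dots,\omega_p$ halved.
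It satisfies $\|\cA_\sigma^{-1}\|\le2/\sigma$, which is \eqref{nonsing}.
We apply Theorem~\ref{thm:main} and include $\sigma I/\omega_1$ in $\Delta A_1$.
\end{proof}

\section{Application to coupled and Lyapunov-type equations}\label{sec6}

In this section, all coefficients and unknowns are $n\times n$.
To treat $X$ and $X^\top$ alike, we store $X=UKV^\top$, starting from $U=V=I$ and $K=O$.
Lines~5 and 6 are replaced by
\begin{align}
\begin{split}
&\tilde K=K+U^\top DV,\quad [\tilde U,\,\cdot\,,\tilde V]=\mathbf{svd}(\tilde K),\\
&K_+=\tilde U^\top\tilde K\tilde V,\quad U_+=\mathbf{qf}(U\tilde U),\quad V_+=\mathbf{qf}(V\tilde V).
\end{split}\label{two}
\end{align}
The small off-diagonal entries of $K_+$ are retained.
In line~7, the pair $(W_+,V_+)$ is replaced by $(\fl(U_+K_+),V_+)$ for a term containing $X$, and by $(\fl(V_+K_+^\top),U_+)$ for a term containing $X^\top$.

Consider $q$ equations in $q$ unknowns with $p$ terms in total, each of the form $\omega_iA_iX^{(j)}C_i$ or $\omega_iA_i(X^{(j)})^\top C_i$.
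We regard $X$, $B$, $R$, and $D$ as tuples with the joint Frobenius norm, and perturb the factors of different terms independently.
We apply \eqref{two} to each unknown and lines~7--11 to each equation, with a common $\tau$.

\begin{theorem}\label{thm:coupled}
For these systems, Theorems~\ref{thm:gap} and \ref{thm:main} hold under the same hypotheses, with $c$ a polynomial in $n$, $p$, and $q$.
\end{theorem}
\begin{proof}
Each of $K$ and $K_+$ is diagonal up to a relative error $\cO(\uu)$ in norm.
Hence, Lemma~\ref{lem:col} applies with $\nu=\cO(1)$ to $K$, $K_+$, $U_+K_+$, and $V_+K_+^\top$, and to the computed values of the last two.

Write $K_+=\tilde U^\top(K+U^\top DV)\tilde V+M$.
Then,
\begin{align}
|m_{ab}|=\cO(\uu)\big(|\tilde{\bm u}_a|^\top|K||\tilde{\bm v}_b|+\|D\|\big), \label{entry}
\end{align}
and thus $\|\bm m_b\|=\cO(\uu)(\sum_j\|\bm k_j\||\tilde v_{jb}|+\|D\|)$.
As in Lemma~\ref{lem:upd}, the two parts of Lemma~\ref{lem:col} give $M=EK_++\cO(\uu)(1+\|D\|)$ with $E=\cO(\uu)$.
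Multiply the expression for $K_+$ by $U\tilde U^{-\top}=(I+\cO(\uu))U_+$ on the left and by $\tilde V^{-1}V^\top=V_+^\top(I+\cO(\uu))$ on the right.
This proves Lemma~\ref{lem:upd} for each unknown.
Its conclusion has the same form after transposition.

By Lemma~\ref{lem:col}(b), the pair used in line~7 represents $(I+E)X_++\cO(\uu)$ or $(I+E)X_+^\top+\cO(\uu)$, with $E=\cO(\uu)$.
These errors merge with $E_i$ and $H_i$ in the proof of Lemma~\ref{lem:eval}.
That proof treats the terms separately.
It therefore holds for each equation, with $\cY$ and $\cZ$ formed from the terms of that equation.
The induction \eqref{ind} now applies to each equation, with $d$ and $\mu$ defined by the joint norms.
Each factor belongs to one term only, so the resulting perturbations do not conflict.
This gives Theorem~\ref{thm:gap}, from which Theorem~\ref{thm:main} follows as before.
\end{proof}

We finally consider a single equation \eqref{eq} with $B=B^\top$ and an involution $i\mapsto i'$ of the indices such that $\omega_{i'}=\omega_i$ and $C_i=A_{i'}^\top$.
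Then, $\cA(X^\top)=\cA(X)^\top$.
Examples are the Stein equation and the multiterm Lyapunov equation
\begin{align}
AX+XA^\top+\sum_iN_iXN_i^\top=B. \label{lyap}
\end{align}
We take symmetric updates $D_k$ and use the eigendecomposition in \eqref{two}, so that $\tilde U=\tilde V$ and $U=V$.
The matrices $\tilde K$ and $K_+$ are computed in the upper triangle and mirrored.
After line~11, we replace $R_+$ by its symmetric part.

\begin{theorem}\label{thm:sym}
For this variant, $X_k$ is symmetric, and Theorems~\ref{thm:gap} and \ref{thm:main} hold under the same hypotheses with $\Delta C_i=\Delta A_{i'}^\top$ and $\Delta B=\Delta B^\top$.
\end{theorem}
\begin{proof}
The bound \eqref{entry} is now symmetric in $a$ and $b$, so it also holds for the mirrored entries.
Hence, the induction step of Theorem~\ref{thm:coupled} gives \eqref{ind} for the residual $R'$ obtained before symmetrization.

For symmetric $X$, we have $\cY(X)\cY(X)^\top=\cZ(X)^\top\cZ(X)$.
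By \eqref{filter}, the norm $\|\cdot\|_X$ is invariant under transposition.
Taking symmetric parts therefore increases neither $\|\Gamma_{k+1}\|_{X_+}$ nor $\|\Theta_{k+1}\|$.
By \eqref{crude} and \eqref{Shat}, $R'$ differs from the symmetric matrix $R-\cA(D)$ by $\cO(1)$, so $\|R'\|\le2\|R_+\|+\cO(1)$.
Consequently, \eqref{ind} holds with symmetric $\Gamma_{k+1}$ and $\Theta_{k+1}$, after replacing $c_0$ by $2c_0+1$ and enlarging $c_1$.
The bound \eqref{locR} persists because $R-\cA(D)$ is symmetric.

For symmetric $\Gamma_{k+1}$, the solution $\Lambda$ of \eqref{filter} is symmetric.
The minimizing perturbations are $\Delta A_i=\omega_i\Lambda C_i^\top X_+$ and $\Delta C_i=\omega_iX_+A_i^\top\Lambda=\Delta A_{i'}^\top$.
The symmetry of $\Delta B$ then follows from \eqref{structured}.
\end{proof}

For \eqref{lyap}, the transformation in Corollary~\ref{cor:fwd}(a) is a congruence.
Thus, under the hypotheses of Theorem~\ref{thm:main}, $X_L$ exactly solves an equation of the form \eqref{lyap} with one nearby matrix $A$, one nearby matrix for each $N_i$, and a nearby symmetric $B$.

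\section{Concluding remarks}\label{sec7}

We have shown that the residual gap of a global method can be turned into a small perturbation of the coefficient matrices, as long as the iterates satisfy \eqref{size}.
For numerically nonsingular equations with any number of terms, every solver that satisfies \eqref{solver} with $\theta\le1/4$ then yields a backward stable solution in factored form.
Residuals evaluated in doubled precision would offer another route to a small backward error.
CIGF needs no such evaluation, so it also applies when the matrices $A_i$ are available only through working-precision multiplications.

This study is theoretical.
We have not optimized the polynomial $c$ or tested the scheme numerically, and we do not prove the convergence of any particular Lanczos-type solver.
Beyond the class in Corollary~\ref{cor:acc}, it remains open whether multiterm equations with $\uu\kappa\gg1$ admit an efficient backward stable method in working precision.

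\begin{thebibliography}{99}
\small

\bibitem{AIM}
K.~Aihara, A.~Imakura, and K.~Morikuni, Cross-interactive residual smoothing for global and block Lanczos-type solvers for linear systems with multiple right-hand sides, SIAM J. Matrix Anal. Appl., 43 (2022), pp.~1308--1330.

\bibitem{AIM2}
K.~Aihara, A.~Imakura, and K.~Morikuni, Block cross-interactive residual smoothing for Lanczos-type solvers for linear systems with multiple right-hand sides, arXiv:2412.19488.

\bibitem{AKI}
K.~Aihara, R.~Komeyama, and E.~Ishiwata, Variants of residual smoothing with a small residual gap, BIT, 59 (2019), pp.~565--584.

\bibitem{Demmel}
J.~Demmel and K.~Veseli\'c, Jacobi's method is more accurate than QR, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~1204--1245.

\bibitem{DFHL}
A.~Dmytryshyn, M.~Fasi, N.~J. Higham, and X.~Liu, Mixed-precision algorithms for solving the Sylvester matrix equation, arXiv:2503.03456.

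\bibitem{Epperly}
E.~N. Epperly, A.~Greenbaum, and Y.~Nakatsukasa, Stable algorithms for general linear systems by preconditioning the normal equations, arXiv:2502.17767.

\bibitem{Fasi}
M.~Fasi and B.~Hashemi, Conditioning of solutions to the Sylvester equation, arXiv:2609.04050.

\bibitem{Ghavimi}
A.~R. Ghavimi and A.~J. Laub, Backward error, sensitivity, and refinement of computed solutions of algebraic Riccati equations, Numer. Linear Algebra Appl., 2 (1995), pp.~29--49.

\bibitem{Golub}
G.~H. Golub and C.~F. Van Loan, Matrix Computations, 4th ed., Johns Hopkins University Press, Baltimore, 2013.

\bibitem{Greenbaum}
A.~Greenbaum, Estimating the attainable accuracy of recursively computed residual methods, SIAM J. Matrix Anal. Appl., 18 (1997), pp.~535--551.

\bibitem{Higham93}
N.~J. Higham, Perturbation theory and backward error for $AX-XB=C$, BIT, 33 (1993), pp.~124--136.

\bibitem{Higham02}
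N.~J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{Jbilou}
K.~Jbilou, A.~Messaoudi, and H.~Sadok, Global FOM and GMRES algorithms for matrix equations, Appl. Numer. Math., 31 (1999), pp.~49--63.

\bibitem{Kagstrom}
B.~K{\aa}gstr\"om, A perturbation analysis of the generalized Sylvester equation $(AR-LB,DR-LE)=(C,F)$, SIAM J. Matrix Anal. Appl., 15 (1994), pp.~1045--1060.

\bibitem{Palitta}
D.~Palitta, C.~E. Powell, and V.~Simoncini, A class of low-rank short recurrences for nonsymmetric linear matrix equations, arXiv:2605.01276.

\bibitem{Simoncini}
V.~Simoncini, Computational methods for linear matrix equations, SIAM Rev., 58 (2016), pp.~377--441.

\bibitem{Sleijpen}
G.~L.~G. Sleijpen and H.~A. van der Vorst, Reliable updated residuals in hybrid Bi-CG methods, Computing, 56 (1996), pp.~141--163.

\bibitem{Vorst}
H.~A. van der Vorst and Q.~Ye, Residual replacement strategies for Krylov subspace iterative methods for the convergence of true residuals, SIAM J. Sci. Comput., 22 (2000), pp.~835--852.

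\end{thebibliography}

\end{document}
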